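# A Huber Potential Ensures Convergence of signSGD with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

signSGD with momentum updates the weights by the sign of a running average of stochastic gradients. Sun, Wang, Li and Wang (2023) proved that it converges at the rate $\mathcal O(T^{-1/4})$ when the gradient is Lipschitz and the noise has bounded variance. Existing proofs either expand the momentum error over the whole trajectory, or square it and later convert back to a norm. This paper gives a proof that does neither. We add to the objective a Huber-smoothed $\ell_1$-norm of the momentum error, estimate the change of this sum over one iteration, and telescope. The argument proves the full theorem, with a slightly smaller bound, once a misplaced factor in the printed statement is corrected.

## 1. Introduction

We study the stochastic, possibly nonconvex problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal D}f(x;\xi).$$
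The signSGD method of Bernstein et al. (2018) moves each coordinate by a fixed amount against the sign of a stochastic gradient. With a fixed batch size it can fail to converge (Karimireddy et al., 2019). Its momentum version, known as Signum or signSGD-SIM, averages the gradients before taking the sign.

> **Algorithm 1** signSGD-SIM
>
> **Input:** $\gamma>0$, $0\le\theta<1$, a point $x^1$, and $m^0=0$.
>
> **For** $t=1,2,\dots$, draw an independent sample $\xi^t\sim\mathcal D$ and set
> $$m^t=\theta m^{t-1}+(1-\theta)\nabla f(x^t;\xi^t),\qquad x^{t+1}=x^t-\gamma\,\mathrm{Sign}(m^t).$$

Suppose that $\nabla f$ is $L$-Lipschitz and the gradient noise has variance at most $\sigma^2$. Put $\Delta:=f(x^1)-\inf f$. For $T\ge2$, $\gamma=1/(LT^{3/4})$ and $\theta=1-T^{-1/2}$, the main result of Sun et al. (2023, Theorem 1) is
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|_1\le\frac{L\Delta+2d+2\sqrt d\,\sigma}{T^{1/4}}+\frac{2\sqrt d\,\|\nabla f(x^1)\|}{T^{1/2}}+\frac{d}{2T^{3/4}}.\tag{1}$$
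In their notation, $x^0=x^1$ and $\epsilon^0=-\nabla f(x^1)$. Their statement prints $\Delta/L$ where their argument gives $L\Delta$. Section 2.2 shows that this correction is necessary.

Our aim is a simpler proof of (1).

### 1.1. Additional related works

All the proofs below, including ours, start from the standard fact that a sign or normalized step decreases $f$ up to a multiple of the momentum error $\epsilon^t:=m^t-\nabla f(x^t)$. They differ in how they handle this error.

**Unrolling the error:** Cutkosky & Mehta (2020), studying normalized SGD, solve the recursion for $\epsilon^t$ and bound its initial, drift and noise parts separately. Sun et al. (2023) adapt this argument to signs. Estimates of the same form are used for general norms (Kovalev, 2025; Bolatov et al., 2026).

**Squaring the error:** Mokhtari et al. (2020), Pethick et al. (2025) and Jiang et al. (2025) use a recursive inequality for $\mathbb E\|\epsilon^t\|^2$. The last of these treats signSGD with momentum. One can also add a power of the error to $f$ to form a potential, as Cutkosky & Orabona (2019) do for variance reduction and He et al. (2025) do for normalized momentum methods. The analysis of He et al. is the closest to ours in structure.

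**Smoothing a norm:** The function we use is, up to scale and an additive constant, the loss of Huber (1964). Chen et al. (2020) use a smoothed squared norm as a Lyapunov function for stochastic approximation. Thus neither potentials nor smoothing are new. To our knowledge, the new step is to put a smoothed, *unsquared* norm of the momentum error in the potential.

### 1.2. Why is the proof simpler?

Write $\beta:=1-\theta$. The unrolling proof solves a vector recursion and splits the solution into three parts. It passes to the second moment of the noise part, cancels the cross terms between different times, and sums three geometric series.

The squaring proof uses a weighted Young inequality to obtain a recursion such as
$$\mathbb E\|\epsilon^t\|^2\le\theta\,\mathbb E\|\epsilon^{t-1}\|^2+L^2\gamma^2d/\beta+\beta^2\sigma^2.$$
It then needs Jensen's inequality, or Young's again, to return to $\|\epsilon^t\|$. Telescoping this recursion gives the right rate but not (1), because the initial gradient enters at order $T^{-1/4}$ instead of $T^{-1/2}$. The right order can be restored by solving the recursion and summing square roots, which brings the geometric series back.

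Both proofs use squares because $\|\cdot\|_1$ has corners, and at a corner mean-zero noise has a first-order cost. It is enough to round off the corners. The resulting function $H$ has three useful properties:

- It dominates $\|\cdot\|_1$, so it pays for wrong signs directly.
- It is Lipschitz, so the gradient drift and the initial error enter linearly.
- It is smooth, so mean-zero noise has only a second-order cost.

The earlier proofs are already short, so the gain is best measured by the steps removed, listed in Table 1. The price is the definition of $H$ and a look at its derivative.

| Method, applied to Algorithm 1 | Solves a recursion and sums series | Converts between the error and its square | Gives (1) |
|---|---|---|---|
| Unrolling | yes | yes, for the noise part | yes |
| Telescoped squared error, or quadratic potential | no | yes | rate only |
| Huber potential (**this paper**) | no | no | yes |

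*Table 1. The steps used by each method.*

### 1.3. Contributions

- We prove (1) from one inequality about a single iteration started at an arbitrary deterministic state. The complete proof is in Appendices A, B and D.
- The proof covers every $\gamma$, $\theta$ and $T$. It removes the last term of (1) and replaces $\sqrt d\,\|\nabla f(x^1)\|$ by $\|\nabla f(x^1)\|_1$.
- The momentum error need not have a second moment. Changing one estimate therefore recovers the known rate under noise of infinite variance.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$-norm, so $\|v\|_1\le\sqrt d\,\|v\|$. The sign acts coordinatewise, and $\mathrm{Sign}(0)$ may be any fixed number in $[-1,1]$. Throughout, $\beta=1-\theta$ and $\Delta=f(x^1)-\inf f$.

## 2. signSGD with Simple Momentum

### 2.1. Assumptions

We use the hypotheses of Sun et al. (2023). The lower bound on $f$ and the unbiasedness of the gradients, which are implicit there, are written out.

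**Assumption 1.** *The function $f$ is differentiable and bounded below, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$.*

**Assumption 2.** *The samples are i.i.d. For every $x$, the noise $\delta:=\nabla f(x;\xi)-\nabla f(x)$ satisfies $\mathbb E\delta=0$ and $\mathbb E\|\delta\|^2\le\sigma^2$.*

We quote one textbook fact (Nesterov, 2004, Lemma 1.2.3), obtained by integrating the gradient along a segment. If $\varphi$ has a $K$-Lipschitz gradient, then
$$\varphi(v+w)\le\varphi(v)+\langle\nabla\varphi(v),w\rangle+\tfrac K2\|w\|^2.\tag{2}$$

### 2.2. Convergence under bounded variance

**Theorem 1.** *Under Assumptions 1 and 2, for all $\gamma>0$, $0\le\theta<1$ and $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|_1\le\frac{\Delta}{\gamma T}+\frac{2\|\nabla f(x^1)\|_1}{\beta T}+\frac{2L\gamma d}{\beta}+2\sigma\sqrt{d\beta}.\tag{3}$$
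*In particular, for $\gamma=1/(LT^{3/4})$ and $\theta=1-T^{-1/2}$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|_1\le\frac{L\Delta+2d+2\sqrt d\,\sigma}{T^{1/4}}+\frac{2\|\nabla f(x^1)\|_1}{T^{1/2}}.\tag{4}$$

Since $\|\nabla f(x^1)\|_1\le\sqrt d\,\|\nabla f(x^1)\|$, inequality (4) implies (1).

**The position of $L$.** Appendix B of Sun et al. (2023) derives the same first term $\Delta/(\gamma T)$ as (3). At their step size this equals $L\Delta/T^{1/4}$, but it is printed as $\Delta/(LT^{1/4})$. For $L\le1$, inequality (4) also implies the printed version.

For general $L$ the printed version is false. Take $d=1$, $f(x)=4(x-1)^2$, exact gradients, $x^1=0$ and $T=16$. Then $L=8$, $\Delta=4$ and $\gamma=1/64$. All gradients encountered are negative, so $x^t=(t-1)/64$ and the average of $|f'(x^t)|$ is $113/16$. The printed bound is $\frac14+1+0+4+\frac1{16}=85/16$.

### 2.3. Finite variance is not needed

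The variance is used in only one line of the proof, and that line works with a lower moment.

**Theorem 2.** *Let $1<p\le2$ and $\sigma>0$, and replace the variance bound in Assumption 2 by $\mathbb E\|\delta\|_p^p\le\sigma^p$. Under the remaining hypotheses of Theorem 1, inequality (3) holds with its last term replaced by $5\sigma(d\beta)^{(p-1)/p}$.*

The choices $\beta=T^{-p/(3p-2)}$ and $\gamma=T^{-(2p-1)/(3p-2)}/L$ give the rate $\mathcal O(T^{-(p-1)/(3p-2)})$. This rate is known. Yu et al. (2026), for example, obtain it under generalized smoothness and noise conditions using martingale concentration inequalities. The proof here needs no such inequality.

## 3. Concluding Remarks

The convergence of signSGD with momentum follows from applying the smoothness inequality (2) twice: to the objective for the sign step, and to a Huber function for the momentum step. A weighted sum of the resulting estimates telescopes. No separate bound on the momentum error along the trajectory is required.

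---

# Supplementary materials

## A. Technical Lemmas

Fix $a>0$, a parameter used only in the analysis, and define
$$h(u):=\begin{cases}\dfrac{u^2+a^2}{2a},&|u|\le a,\\[4pt] |u|,&|u|>a,\end{cases}\qquad\quad H(v):=\sum_{j=1}^d h(v_j).$$
The potential is
$$V(x,m):=\frac{f(x)}{\gamma}+\frac{2\theta}{\beta}\,H\big(m-\nabla f(x)\big).$$

**Lemma 1.** *The function $H$ is convex and has a $(1/a)$-Lipschitz gradient. For all $v,w\in\mathbb R^d$,*
$$H(v+w)\le H(v)+\|w\|_1,\qquad H(v)\ge\|v\|_1,\qquad H(v)\ge H(0)=da/2.$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. Fix $x,m\in\mathbb R^d$, draw $\xi\sim\mathcal D$, and set $m^+=\theta m+\beta\nabla f(x;\xi)$ and $x^+=x-\gamma\,\mathrm{Sign}(m^+)$. Then*
$$\|\nabla f(x)\|_1\le V(x,m)-\mathbb E\,V(x^+,m^+)+\frac{2L\gamma d}{\beta}+da+\frac{\beta\sigma^2}{a}.$$

## B. Proof of Theorem 1

Apply Lemma 2 at $(x^t,m^{t-1})$, which is independent of $\xi^t$, take expectations, and average over $t=1,\dots,T$. All expectations are finite, because each $x^t$ is bounded and each $m^t$ is integrable. The potential telescopes:
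$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|_1\le\frac{V(x^1,0)-\mathbb E\,V(x^{T+1},m^T)}{T}+\frac{2L\gamma d}{\beta}+da+\frac{\beta\sigma^2}{a}.$$
By Lemma 1, the numerator of the first term on the right is at most
$$\frac\Delta\gamma+\frac{2\theta}{\beta}\Big(H\big(-\nabla f(x^1)\big)-H(0)\Big)\le\frac\Delta\gamma+\frac{2\|\nabla f(x^1)\|_1}{\beta}.$$
Since $\inf_{a>0}(da+\beta\sigma^2/a)=2\sigma\sqrt{d\beta}$, we obtain (3). Substituting the stated parameters gives (4). ∎

## C. Proof of Theorem 2

The derivative $h'(u)=\max\{-1,\min\{1,u/a\}\}$ satisfies
$$|h'(u+w)-h'(u)|\le2\min\{1,|w|/a\}\le2(|w|/a)^{p-1}.$$
Integrating and summing over the coordinates gives
$$H(v+w)\le H(v)+\langle\nabla H(v),w\rangle+2\|w\|_p^p/a^{p-1}.$$
Use this in place of (2) in inequality (6) below. The term $\beta^2\sigma^2/(2a)$ becomes $2\beta^p\sigma^p/a^{p-1}$, so the last two terms of Lemma 2 become $da+4\beta^{p-1}\sigma^p/a^{p-1}$. At $a=\sigma\beta^{(p-1)/p}d^{-1/p}$ their sum is $5\sigma(d\beta)^{(p-1)/p}$. Now telescope as in Appendix B. ∎

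## D. Proofs of Technical Lemmas

### D.1. Proof of Lemma 1

The derivative $h'(u)=\max\{-1,\min\{1,u/a\}\}$ is nondecreasing, $(1/a)$-Lipschitz, and at most $1$ in absolute value. These facts give the first three claims, in order. The last two follow from $u^2+a^2\ge2a|u|$ and $h(u)\ge a/2=h(0)$. ∎

### D.2. Proof of Lemma 2

Write $g:=\nabla f(x)$, $s:=\mathrm{Sign}(m^+)$ and $\epsilon:=m^+-g$.

**I. The sign step.** Since $\|m^+\|_1=\langle g+\epsilon,s\rangle$ and $\|s\|_\infty\le1$,
$$\|g\|_1\le\|m^+\|_1+\|\epsilon\|_1\le\langle g,s\rangle+2\|\epsilon\|_1\le\langle g,s\rangle+2H(\epsilon).$$
Also $\|x^+-x\|\le\gamma\sqrt d$, and hence $\|\nabla f(x^+)-g\|_1\le L\gamma d$. Inequality (2) for $f$ and Lemma 1 therefore give
$$\frac{f(x^+)}\gamma\le\frac{f(x)}\gamma-\|g\|_1+2H(\epsilon)+\frac{L\gamma d}2,\qquad H\big(m^+-\nabla f(x^+)\big)\le H(\epsilon)+L\gamma d.$$
Add $2\theta/\beta$ times the second inequality to the first. As $2+2\theta/\beta=2/\beta$,
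$$V(x^+,m^+)\le\frac{f(x)}\gamma-\|g\|_1+\frac2\beta\big(H(\epsilon)+L\gamma d\big).\tag{5}$$

**II. The momentum step.** We have $\epsilon=\theta(m-g)+\beta\delta$, where $\delta=\nabla f(x;\xi)-g$. Apply (2) to $H$ at the deterministic point $\theta(m-g)$. The linear term has mean zero. Then use convexity between $m-g$ and $0$:
$$\mathbb E\,H(\epsilon)\le H\big(\theta(m-g)\big)+\frac{\beta^2\sigma^2}{2a}\le\theta H(m-g)+\frac{\beta da}2+\frac{\beta^2\sigma^2}{2a}.\tag{6}$$

Taking expectations in (5) and inserting (6) yields
$$\mathbb E\,V(x^+,m^+)\le V(x,m)-\|g\|_1+\frac{2L\gamma d}\beta+da+\frac{\beta\sigma^2}a.\qquad∎$$
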